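\documentclass[10pt,journal,letterpaper,compsoc]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newcommand{\N}{\mathcal{N}}
\allowdisplaybreaks

\begin{document}

\title{The Computation Offloading Game When Finished Uploads Stop Interfering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEcompsoctitleabstractindextext{
\begin{abstract}
Chen's computation offloading game always has a pure Nash equilibrium. It charges each user for the interference of all other offloading users throughout its upload, even after those users have finished. We ask whether an equilibrium still exists when uploads start together on one channel and finished uploads fall silent. For the Shannon rate with common background interference, it does with three users, it can fail with four, and deciding existence is NP-hard. Among all continuous, strictly increasing rate laws with a finite positive slope at zero SINR, only the multiples of $\mathrm{SINR}/(1+\mathrm{SINR})$ guarantee existence under common background interference. Nevertheless, for any number of users and any positive rates that are nonincreasing in the total interference, a greedy mechanism reaches a profile in which no user can improve its overhead by a factor greater than $2$. An exact equilibrium exists whenever the users have the same break-even upload time. For three users with individual background interference, we determine the best possible factor, which is about $1.21$.
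\end{abstract}
}

\maketitle

\section{Introduction}

A mobile device can save time and energy by sending a demanding task to the cloud. The saving depends on how quickly the input data can be uploaded, and hence on which other devices use the channel. Chen \cite{chen} modeled these coupled decisions as a game and showed, by a potential function, that it always has a pure Nash equilibrium.

In that game, an upload time is a data size divided by one fixed rate, computed as if all offloading users transmitted throughout. Yet each user has a single finite task and pays for transmission energy only until its own upload ends. A nearby user with a small file is thus counted as an interferer long after it has stopped spending energy. This matters even for two users. At the unique equilibrium of Chen's game, a user may compute locally although offloading would in fact reduce its overhead by an arbitrarily large factor (Section~\ref{sec:num}).

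In this paper, we keep the users, decisions, rate formula and overheads of \cite{chen}, and let each user fall silent when its data has been delivered. We ask whether the users can still settle on decisions that nobody wants to change. Our results are the following.
\begin{itemize}
\item \emph{Existence of equilibrium}: Suppose that the background interference is common to all users. With the Shannon rate, games with at most three users have a pure Nash equilibrium. Games with four users need not, even if their received powers are arbitrarily close, and deciding existence in general is NP-hard. Among continuous, strictly increasing rate laws with a finite positive slope at zero, existence is guaranteed exactly for the multiples of $x/(1+x)$, where $x$ is the signal-to-interference-plus-noise ratio (SINR).
\item \emph{A new source of stability}: Call the upload time at which a user is indifferent to offloading its break-even time. If all users have the same break-even time, a pure Nash equilibrium exists. Powers and data sizes may be arbitrary, and each user may have its own positive rate function, nonincreasing in the total interference.
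\item \emph{A mechanism with a universal guarantee}: For the same rate functions and arbitrary break-even times, we construct a $2$-approximate pure Nash equilibrium. For three users the best possible factor is $\sqrt{\psi}\approx1.21$, where $\psi^3=\psi^2+1$. The lower bound uses the Shannon rate with individual background interference, which \cite{chen} allows. For more users we do not determine the best factor between $\sqrt\psi$ and $2$.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:model} gives the model. Section~\ref{sec:game} studies exact equilibria and Section~\ref{sec:mech} develops the mechanism. Section~\ref{sec:num} works out two examples and Section~\ref{sec:con} concludes. The proofs are in the Appendix.

\section{Related Work}\label{sec:rel}

Chen \emph{et al.} in \cite{cjlf} extended the game of \cite{chen} and its potential function to several channels. Jo\v{s}ilo and D\'an in \cite{josilo} studied selfish offloading through several access points. In these models the decision profile fixes one rate for the entire upload. Completion times have also been studied without selfish users. Ng \emph{et al.} in \cite{ng} minimized them by power control, assuming that every transmitter always has data. Liu and Erkip in \cite{liu} let users finish at different times and found the completion time region of the two-user Gaussian multi-access channel. We know of no earlier analysis of the game of \cite{chen} with such completion times.

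The closest equilibrium result is due to Cole \emph{et al.} \cite{cole}. They showed that a machine that shares its capacity among unfinished jobs in proportion to their weights induces a potential game. This is essentially the rate law $x/(1+x)$, and the sufficiency part of our Theorem~\ref{thm:law} is their argument. We show that no other regular rate law guarantees an equilibrium, and our Theorems~\ref{thm:common} and~\ref{thm:two} need no potential function. Proposition~\ref{prop:homo} is an application of Rosenthal's potential \cite{rosenthal}. The idea of classifying the cost laws that guarantee an equilibrium comes from Harks and Klimm \cite{harks}, who did so for weighted congestion games. Their result does not cover our game, in which the order of completion depends on the profile.

Our mechanism uses three known ideas. The total received power that a user tolerates is the fragility of Bansal \emph{et al.} \cite{bansal}. Caragiannis \emph{et al.} in \cite{cfgs} computed approximate equilibria of congestion games by treating players in blocks of decreasing cost. The geometric rounding is the standard doubling method \cite{doubling}. The new step is Lemma~\ref{lem:group}, which solves each block exactly although the interference varies over time.

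\section{System Model}\label{sec:model}

A finite set $\N$ of $N$ users shares one channel to a base-station. User $n$ has input data of size $B_n>0$, transmission power $P_n$ and channel gain $H_{n,s}$. Its received power is $w_n=P_nH_{n,s}>0$, and we write $w(S)=\sum_{n\in S}w_n$. A decision profile is identified with the set $S\subseteq\N$ of offloading users.

\subsection{Communication Model}

When the other transmitting users have total received power $I$, user $n$ sends at rate $r_n(I)$. Unless stated otherwise, we assume only that
\begin{equation}
r_n:[0,\infty)\to(0,\infty)\ \text{is nonincreasing}.\label{eq:mono}
\end{equation}
The rate of \cite{chen} is, in a suitable unit of data, the \emph{Shannon rate}
\begin{equation}
r_n(I)=\ln\Bigl(1+\frac{w_n}{\omega_n+I}\Bigr),\label{eq:shannon}
\end{equation}
where $\omega_n>0$ is the background interference, including noise. The background is \emph{common} if $\omega_n=\omega$ for all $n$.

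The users in $S$ start at time $0$, and each is active until it has delivered its data. For the analysis we also allow an extra interference $e(t)\ge0$, a right-continuous step function with finitely many steps. The completion times $C_n=C_n(S,e)$, $n\in S$, are defined by
\begin{equation}
\int_0^{C_n}r_n\Bigl(e(t)+\sum_{m\in S\setminus\{n\}:\,C_m>t}w_m\Bigr)\,dt=B_n.\label{eq:C}
\end{equation}
Rates are constant between consecutive completions and steps of $e$. Advancing from one such event to the next gives the unique solution of (\ref{eq:C}). It also shows that changing $e$ from time $C_n$ onward does not change $C_n$. We write $C_n(S)=C_n(S,0)$.

\subsection{Computation Model}

The overheads are those of \cite{chen}. Local computing costs user $n$ a constant $Z_n^l$. Offloading costs
\begin{equation}
Z_n^c(S)=\kappa_nC_n(S)+\zeta_n.\label{eq:cost}
\end{equation}
Here $\kappa_n=\gamma_n^T+\gamma_n^EP_n>0$, where $\gamma_n^T$ and $\gamma_n^E$ are the weights of time and energy, and $\zeta_n\ge0$ is the weighted execution time in the cloud. The only change from \cite{chen} is that $C_n(S)$ replaces $B_n/r_n(w(S)-w_n)$.

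The \emph{break-even time} of user $n$ is
\[
\tau_n=(Z_n^l-\zeta_n)/\kappa_n.
\]
Offloading is at least as good as local computing exactly when $C_n(S)\le\tau_n$. A user with $\tau_n\le0$ always prefers local computing and can be removed, so we assume $\tau_n>0$. For a user who values only energy, $\zeta_n=0$, and any $\tau_n>0$ arises from a suitable number of CPU cycles. Our counterexamples use such users.

\section{Computation Offloading Game}\label{sec:game}

\subsection{Game Formulation}

User $n$ minimizes its overhead $V_n(S)$, which equals $Z_n^c(S)$ if $n\in S$ and $Z_n^l$ otherwise. All equilibria in this paper are pure.

\begin{defn}
Let $\alpha\ge1$. A change of decision by user $n$, leading from $S$ to $S'$, is an $\alpha$-improvement if $\alpha V_n(S')<V_n(S)$. A profile with no $\alpha$-improvement is an $\alpha$-approximate equilibrium. For $\alpha=1$ it is a Nash equilibrium.
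\end{defn}

Since $Z_n^l=\kappa_n\tau_n+\zeta_n$ and $\zeta_n\ge0$, a profile $S$ is an $\alpha$-approximate equilibrium whenever
\begin{equation}
\begin{aligned}
C_n(S)&\le\alpha\tau_n&&\text{for all }n\in S,\\
C_n(S\cup\{n\})&\ge\tau_n/\alpha&&\text{for all }n\notin S.
\end{aligned}\label{eq:ne}
\end{equation}
These conditions are also necessary if $\alpha=1$ or if all $\zeta_n$ vanish. A game has the \emph{finite improvement property} \cite{monderer} if every sequence of $1$-improvements is finite. It then has a Nash equilibrium.

\subsection{Game Property}

We begin with a comparison principle. Additional users never speed up an upload, and they delay it by no more than the time they spend on the channel.

\begin{lem}\label{lem:comp}
If $h\ge0$ and $e(t+h)\le e'(t)$ for all $t\ge0$, then $C_n(S,e)\le C_n(S,e')+h$ for all $n\in S$. Consequently, for $n\in S\subsetneq S'$,
\begin{equation}
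C_n(S)\le C_n(S')\le C_n(S)+\max_{m\in S'\setminus S}C_m(S').\label{eq:shift}
\end{equation}
\end{lem}

See Section~\ref{pf:comp} for the proof. We now treat two cases in which an equilibrium exists, and then the general case.

\subsubsection{Homogeneous Wireless Access Case}

\begin{prop}\label{prop:homo}
If all users have the same received power and the same rate function, the game has the finite improvement property.
\end{prop}

The proof is in Section~\ref{pf:homo}. Here the users always finish in the order of their data sizes, which makes the game a congestion game.

\subsubsection{Homogeneous Break-Even Time Case}

Now let powers and rate functions be arbitrary. We measure how much load a user can tolerate on top of a set $S$ of users who are already offloading. For $n\notin S$ and $u\ge w_n$, define
\[
\theta_n(S,u)=C_n(S\cup\{n\},\,u-w_n).
\]
This is the completion time of $n$ if it joins $S$ together with an interferer that never finishes, the two having total power $u$.

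\begin{lem}\label{lem:probe}
The function $\theta_n(S,u)$ is nondecreasing in $u$. If $Y\cap S=\varnothing$ and $n\in Y$, then
\[
C_n(S\cup Y)\le\theta_n(S,w(Y)),
\]
with equality if no member of $Y$ finishes before $n$ in the profile $S\cup Y$.
\end{lem}

The proof is in Section~\ref{pf:probe}. Fix a finite set $G$ of loads that contains $w(Y)$ for every nonempty $Y\subseteq\N$. Algorithm~\ref{alg:group} repeatedly admits the candidate that tolerates the largest load, and it recomputes all tolerances after each admission.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State \textbf{Input}: disjoint sets $S$ (offloading users) and $U$ (candidates), and a deadline $d>0$.
\State \textbf{set} $X=\varnothing$.
\Loop
\State call a pair $(n,u)\in(U\setminus X)\times G$ \emph{feasible} if $u\ge w_n$ and $\theta_n(S\cup X,u)\le d$.
\If{no pair is feasible} \textbf{return} $X$.
\EndIf
\State \textbf{choose} a feasible pair $(n,u)$ with the largest $u$.
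\State \textbf{set} $X=X\cup\{n\}$.
\EndLoop
\end{algorithmic}
\caption{Admission under a common deadline}\label{alg:group}
\end{algorithm}

\begin{lem}\label{lem:group}
The output $X$ of Algorithm~\ref{alg:group} satisfies $C_n(S\cup X)\le d$ for all $n\in X$, and $C_n(S\cup X\cup\{n\})>d$ for all $n\in U\setminus X$.
\end{lem}

The proof is in Section~\ref{pf:group}. Its idea is to consider an admitted user together with everyone admitted later. The first of them to finish has borne their entire load, so the most tolerant of them can bear it too. Taking $S=\varnothing$ and $U=\N$ in Lemma~\ref{lem:group} gives (\ref{eq:ne}) with $\alpha=1$, and hence the next theorem.

\begin{thm}\label{thm:common}
Suppose that the rates satisfy (\ref{eq:mono}) and all users have the same break-even time $\tau$. Then Algorithm~\ref{alg:group} with $S=\varnothing$, $U=\N$ and $d=\tau$ returns a Nash equilibrium.
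\end{thm}

\subsubsection{General Case}

In general, three users can displace one another in a cycle. Whenever we write $i\pm1$ for $i\in\{1,2,3\}$, the index is taken cyclically in $\{1,2,3\}$.

\begin{lem}\label{lem:cycle}
Let $\N=A\cup\{1,2,3\}$ with $A=\varnothing$ or $A=\{0\}$, let all $\zeta_n=0$, and let $\alpha\ge1$. Suppose that, for $i=1,2,3$,
\begin{equation}
C_i(A\cup\{i,i+1\})>\alpha^2\,C_i(A\cup\{i-1,i\}).\label{eq:cycle}
\end{equation}
Then there are break-even times for which no $\alpha$-approximate equilibrium exists.
\end{lem}

The proof is in Section~\ref{pf:cycle}. To see when such a cycle occurs, we let the rate be a function of the SINR with common background:
\begin{equation}
r_n(I)=g\Bigl(\frac{w_n}{\omega+I}\Bigr).\label{eq:law}
\end{equation}
The \emph{rate law} $g$ is \emph{regular} if it is continuous and strictly increasing on $[0,\infty)$ and $g(x)/x\to g_0\in(0,\infty)$ as $x\to0$. Examples are $\ln(1+x)$, the same law with a coding gap, and the wideband approximation $g(x)=x$.

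Two users with powers $b$ and $a$, who face each other and a further interference $I$, have the rates
\[
p(I)=g\Bigl(\frac{b}{\omega+a+I}\Bigr),\qquad q(I)=g\Bigl(\frac{a}{\omega+b+I}\Bigr).
\]
Let $\pi(I)=(p(I),q(I))$.

\begin{lem}\label{lem:four}
Let $g$ be regular, $\omega,a,b>0$ and $c>b$. Suppose that $\pi(0)$, $\pi(b)$ and $\pi(c)$ are not collinear. Then there are users $0,1,2,3$ with rates (\ref{eq:law}) and powers arbitrarily close to $a,c,b,b$ that satisfy (\ref{eq:cycle}) with $A=\{0\}$ and $\alpha=1$. In each of the three profiles in (\ref{eq:cycle}) the completion times are distinct, and user $1$ finishes first when it is present.
\end{lem}

The proof is in Section~\ref{pf:four}. A short strong burst of interference and a long weak one can be tuned to cost one user the same amount of data. If the curve $\pi$ bends, they cost a bystander different amounts. The bystander then leaves the channel at different times, and a user with a longer upload notices the difference. Only one regular law avoids this effect.

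\begin{thm}\label{thm:law}
For a regular rate law $g$, the following statements about games with rates (\ref{eq:law}) are equivalent.
\begin{enumerate}
\item[(i)] Every game with four users has a Nash equilibrium.
\item[(ii)] Every game has the finite improvement property.
\item[(iii)] $g(x)=g_0\,x/(1+x)$ for all $x\ge0$.
\end{enumerate}
\end{thm}

The proof is in Section~\ref{pf:law}. For the Shannon rate we can also say how many users, and how little heterogeneity, a counterexample needs.

\begin{thm}\label{thm:shannon}
Consider the Shannon rate with common background $\omega$. Every game with at most three users has the finite improvement property. For every $\omega>0$ and every nonempty open interval of positive powers, some game with four users, all with received powers in that interval, has no Nash equilibrium.
\end{thm}

The proof is in Section~\ref{pf:shannon}. Power control that equalizes the received powers exactly thus guarantees an equilibrium under common background, by Proposition~\ref{prop:homo}, while an arbitrarily small error can destroy it. It is also hard to tell whether a given game is affected.

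\begin{thm}\label{thm:np}
For the Shannon rate with common background and rational parameters given in binary, deciding whether a Nash equilibrium exists is NP-hard.
\end{thm}

The proof, a reduction from \textsc{Subset Sum}, is in Section~\ref{pf:np}.

\section{Computation Offloading Mechanism}\label{sec:mech}

\subsection{Mechanism Design}

Since exact equilibria may not exist, we aim for an approximate one. Algorithm~\ref{alg:mech} rounds the scaled break-even times up to powers of two and treats the resulting classes in decreasing order of deadline. Lemma~\ref{lem:group} settles each class. Later classes leave the channel early, so by Lemma~\ref{lem:comp} they cause only a bounded delay. No admission is ever revoked.

\begin{algorithm}[t]
\begin{algorithmic}[1]
\State \textbf{Input}: a parameter $\beta>0$.
\State each user $n$ \textbf{announces} $d_n=2^{\lceil\log_2(\beta\tau_n)\rceil}$.
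\State \textbf{set} $S=\varnothing$.
\For{each announced value $d$, in decreasing order}
\State \textbf{run} Algorithm~\ref{alg:group} on $S$, $U=\{n:d_n=d\}$ and $d$.
\State \textbf{add} its output to $S$.
\EndFor
\State \textbf{return} $S$.
\end{algorithmic}
\caption{Computation offloading mechanism}\label{alg:mech}
\end{algorithm}

To bound the complexity, suppose that the received powers are integers with sum $Q$, and take $G=\{1,\dots,Q\}$. For $u\in G$, Lemma~\ref{lem:probe} shows that a feasible pair with load at least $u$ exists exactly when some remaining candidate has $\theta_n(S\cup X,\max\{u,w_n\})\le d$. If admitted users announce their powers, data sizes and rate functions, each candidate can test this locally. The base-station then finds the largest load by bisection on one-bit answers, and admits any candidate that answers yes at that load.

There are at most $2N$ bisections, which take $\mathcal O(N\log(1+Q))$ slots in all. One test takes $\mathcal O(N^2)$ steps. The total is therefore $\mathcal O(N^4\log(1+Q))$ exact arithmetic operations, comparisons and rate evaluations. We assume that users follow this protocol. The guarantee below concerns deviations from the final profile.

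\subsection{Performance Analysis}

\begin{thm}\label{thm:two}
Suppose that the rates satisfy (\ref{eq:mono}). The output $S$ of Algorithm~\ref{alg:mech} satisfies
\[
\begin{aligned}
C_n(S)&<4\beta\tau_n&&\text{for all }n\in S,\\
C_n(S\cup\{n\})&>\beta\tau_n&&\text{for all }n\notin S.
\end{aligned}
\]
In particular, $\beta=1/2$ yields a $2$-approximate equilibrium.
\end{thm}

The proof is in Section~\ref{pf:two}. The factor does not depend on the number of users, the spread of their powers or the steepness of their rate functions. The choice $\beta=1/4$ is also useful: no user is then worse off than under local computing, and no local user can gain a factor greater than $4$.

Some constant factor is unavoidable, and for three users we can find it exactly. Let $\psi\approx1.4656$ be the real root of $\psi^3=\psi^2+1$.

\begin{thm}\label{thm:three}
Every game with at most three users and rates satisfying (\ref{eq:mono}) has a $\sqrt\psi$-approximate equilibrium. For every $1\le\alpha<\sqrt\psi$, some game with three users and Shannon rates with individual backgrounds has no $\alpha$-approximate equilibrium.
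\end{thm}

The proof is in Section~\ref{pf:three}.

\section{Numerical Examples}\label{sec:num}

Both examples are computed analytically. They use the Shannon rate and $\zeta_n=0$.

We first compare our game with that of \cite{chen}. Let $\omega_1=\omega_2=1$ and $M\ge4$, and take
\[
(w_1,B_1,\tau_1)=(M,1,2),\quad(w_2,B_2,\tau_2)=(1,\ln2,\sqrt M).
\]
The rate of user $1$ is at least $\ln3>1$. It therefore finishes before time $1$ and offloads in both games. With fixed rates, user $2$ would need at least $(1+M)\ln2>\sqrt M$ time units alongside user $1$. Hence $\{1\}$ is the unique equilibrium of the game in \cite{chen}. However, $C_2(\{2\})=1$, so (\ref{eq:shift}) gives $C_2(\{1,2\})\le2$. By offloading, user $2$ would gain a factor of at least $\sqrt M/2$.

We next give the instance behind Theorem~\ref{thm:three}. Its parameters are
\[
\begin{array}{c|ccc}
n&w_n&\omega_n&B_n\\\hline
1&M^{\psi}&1&\psi\ln M\\
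2&M^{\psi-1}&\exp(-M)&\sqrt M\\
3&1&M&\psi^2/M
\end{array}
\]
Since $0<\psi-1<1<\psi$, the speeds $r_n/B_n$ have the following limits as $M\to\infty$:
\[
\begin{array}{c|cccc}
n&\text{alone}&\text{with }1&\text{with }2&\text{with }3\\\hline
1&1&-&1/\psi&1\\
2&\infty&0&-&0\\
3&1/\psi^2&0&1/\psi^2&-
\end{array}
\]
In each pair, one user makes a vanishing amount of progress until the other finishes, and then proceeds alone. Thus
\begin{equation}
\begin{aligned}
C_1(\{1,2\})&\to\psi,&C_1(\{1,3\})&\to1,\\
C_2(\{2,3\})&\to\psi^2,&C_2(\{1,2\})&\to\psi,\\
C_3(\{1,3\})&\to1+\psi^2,&C_3(\{2,3\})&\to\psi^2.
\end{aligned}\label{eq:limits}
\end{equation}
In every row the first limit is $\psi$ times the second. For suitable break-even times, user $2$ displaces user $1$, user $3$ displaces user $2$, and user $1$ displaces user $3$.

\section{Conclusion}\label{sec:con}

The equilibrium guarantee of the computation offloading game depends on counting finished uploads as interference. Once they fall silent, proportional sharing is the only regular rate law that keeps the guarantee under common background. For all positive nonincreasing rate functions, a common break-even time restores an exact equilibrium, and a $2$-approximate equilibrium always exists.

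Two constants remain open. The best factor for an arbitrary number of users lies between $\sqrt\psi$ and $2$. For the Shannon rate with common background, we know only that it exceeds $1$ and is at most $2$.

\section{Appendix}

\subsection{Proof of Lemma \ref{lem:comp}}\label{pf:comp}

Write $C_m=C_m(S,e)$ and $C'_m=C_m(S,e')$. Suppose that some user $n$ has $C_n>C'_n+h$, and choose such a user with the smallest $C'_n$.

Let $0\le t<C'_n$. Any user $m$ with $C'_m\le t$ has $C_m\le t+h$, by the choice of $n$. Also $e(t+h)\le e'(t)$. So the interference on $n$ at time $t+h$ under $e$ is at most its interference at time $t$ under $e'$. By (\ref{eq:mono}), user $n$ delivers at least $B_n$ during $[h,h+C'_n]$ under $e$. This contradicts $C_n>C'_n+h$.

For (\ref{eq:shift}), let $f(t)$ be the total power of the users of $S'\setminus S$ that are active at time $t$ in the profile $S'$. By (\ref{eq:C}), $C_n(S')=C_n(S,f)$ for $n\in S$. The left inequality is the first claim with $(e,e',h)=(0,f,0)$. The right inequality is the first claim with $e=f$, $e'=0$ and $h=\max_{m\in S'\setminus S}C_m(S')$. \qed

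\subsection{Proof of Proposition \ref{prop:homo}}\label{pf:homo}

Let $w$ and $r$ be the common power and rate function. At any time, all active users have delivered the same amount $y$, and their number is $k_S(y)=|\{m\in S:B_m>y\}|$. Hence
\[
C_n(S)=\int_0^{B_n}\frac{dy}{r((k_S(y)-1)w)}.
\]
Following \cite{rosenthal}, let
\[
\Phi(S)=\int_0^\infty\sum_{j=1}^{k_S(y)}\frac{1}{r((j-1)w)}\,dy-\sum_{n\in S}\tau_n.
\]
For $n\in S$ we have $\Phi(S)-\Phi(S\setminus\{n\})=C_n(S)-\tau_n$. Every $1$-improvement therefore strictly decreases $\Phi$. \qed

\subsection{Proof of Lemma \ref{lem:probe}}\label{pf:probe}

Monotonicity is Lemma~\ref{lem:comp} with $h=0$. Let $f(t)$ be the total power of the users of $Y\setminus\{n\}$ that are active at time $t$ in the profile $S\cup Y$. Then $C_n(S\cup Y)=C_n(S\cup\{n\},f)$ and $f\le w(Y)-w_n$, so Lemma~\ref{lem:comp} gives the inequality. If no member of $Y$ finishes before $n$, then $f(t)=w(Y)-w_n$ for all $t<C_n(S\cup Y)$. Later values of $f$ do not affect the completion time of $n$, so equality holds. \qed

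\subsection{Proof of Lemma \ref{lem:group}}\label{pf:group}

At termination, $(n,w_n)$ is infeasible for every $n\in U\setminus X$. Since $\theta_n(S\cup X,w_n)=C_n(S\cup X\cup\{n\})$, this is the second claim.

For the first claim, let $n_1,\dots,n_k$ be the admitted users in order. We prove $C_{n_i}(S\cup X)\le d$ by downward induction on $i$. Let $(n_i,u)$ be the pair chosen in step $i$, and put
\[
T=S\cup\{n_1,\dots,n_{i-1}\},\qquad Y=\{n_i,\dots,n_k\}.
\]
If $w(Y)\le u$, then Lemma~\ref{lem:probe} gives
\[
C_{n_i}(S\cup X)\le\theta_{n_i}(T,w(Y))\le\theta_{n_i}(T,u)\le d.
\]
So it suffices to show $w(Y)\le u$. For $i=k$ this holds because feasibility requires $u\ge w_{n_k}$.

For $i<k$, let $m$ be a member of $Y$ that finishes first in the profile $S\cup X$. By the induction hypothesis $n_k$ finishes by time $d$, and hence so does $m$. The equality case of Lemma~\ref{lem:probe} gives
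\[
\theta_m(T,w(Y))=C_m(S\cup X)\le d.
\]
Thus $(m,w(Y))$ was feasible in step $i$. As $u$ was the largest feasible load, $w(Y)\le u$. \qed

\subsection{Proof of Lemma \ref{lem:cycle}}\label{pf:cycle}

Let $\tau_i$ be the geometric mean of the two completion times in (\ref{eq:cycle}). Then
\[
\alpha\,C_i(A\cup\{i-1,i\})<\tau_i<C_i(A\cup\{i,i+1\})/\alpha.
\]
If $A=\{0\}$, choose $\tau_0>\alpha C_0(\N)$.

Consider an $\alpha$-approximate equilibrium. It satisfies (\ref{eq:ne}), and completion times are monotone in the profile by (\ref{eq:shift}). So user $0$, if present, offloads. If user $i+1$ offloads, user $i$ would need more than $\alpha\tau_i$, and hence computes locally. If user $i+1$ does not offload, user $i$ needs less than $\tau_i/\alpha$, and hence offloads. The decisions must therefore alternate around a cycle of length three, which is impossible. \qed

\subsection{Proof of Lemma \ref{lem:four}}\label{pf:four}

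Since $p(c)<p(b)<p(0)$, there is $\lambda\in(0,1)$ with
\[
p(b)=\lambda p(c)+(1-\lambda)p(0).
\]
The three points are not collinear, so
\[
\delta=q(b)-\lambda q(c)-(1-\lambda)q(0)\ne0.
\]
Start with the powers $(w_0,w_1,w_2,w_3)=(a,c,b,b)$ and the sizes
\begin{align*}
B_0&=2g(a/\omega),&B_1&=\lambda\,g\bigl(c/(\omega+a+b)\bigr),\\
B_2&=p(b),&B_3&=2g(b/\omega)B_0/q(c).
\end{align*}
Write $S_{ij}=\{0,i,j\}$, and define
\begin{align*}
\Delta_1&=C_1(S_{12})-C_1(S_{13}),\\
\Delta_2&=C_2(S_{23})-C_2(S_{12}),\\
\Delta_3&=C_3(S_{13})-C_3(S_{23}).
\end{align*}

In these three profiles, the rate of user $0$ lies between $q(c)$ and $g(a/\omega)$. It therefore finishes in $[2,B_0/q(c)]$. User $3$ needs at least $2B_0/q(c)$, so it finishes after user $0$. In $S_{12}$ and $S_{13}$, user $1$ finishes first, at time $\lambda$. The user of power $b$ then reaches the amount $\lambda p(c)+(1-\lambda)p(0)=p(b)$ exactly at time $1$. In $S_{23}$, users $2$ and $3$ both reach $p(b)$ at time $1$. Hence $\Delta_1=\Delta_2=0$, and within each profile the completion times are distinct.

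Now compare $S_{13}$ and $S_{23}$ at time $1$. In both, only users $0$ and $3$ remain, and user $3$ has delivered $p(b)$. User $0$ has delivered $\lambda q(c)+(1-\lambda)q(0)$ in $S_{13}$ and $q(b)$ in $S_{23}$. Thus $C_0(S_{13})-C_0(S_{23})=\delta/q(0)$. In both profiles,
\[
C_3=C_0+\frac{B_3-p(b)-p(0)(C_0-1)}{g(b/\omega)}.
\]
It follows that
\[
\Delta_3=\frac{\delta}{q(0)}\Bigl(1-\frac{p(0)}{g(b/\omega)}\Bigr),
\]
which has the sign of $\delta$ because $p(0)<g(b/\omega)$.

We finish with two perturbations. Small changes of the parameters preserve the strict completion orders, and the completion times vary continuously under them.

First, we have
\[
C_2(S_{12})=\frac{B_2}{p(0)}+\Bigl(1-\frac{p(c)}{p(0)}\Bigr)C_1(S_{12}).
\]
This is strictly increasing in $B_1$, while $C_2(S_{23})$ does not depend on $B_1$. A small change of $B_1$ therefore gives $\Delta_2$ the sign of $\delta$. It preserves the sign of $\Delta_3$ and the equality $\Delta_1=0$.

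Second, $C_1(S_{12})=B_1/g(c/(\omega+a+w_2))$ is strictly increasing in $w_2$, while $C_1(S_{13})$ does not depend on $w_2$. A sufficiently small change of $w_2$ gives $\Delta_1$ the sign of $\delta$ and preserves the other two signs.

If $\delta>0$, this is (\ref{eq:cycle}). If $\delta<0$, it becomes (\ref{eq:cycle}) when the names of users $2$ and $3$ are exchanged. \qed

\subsection{Proof of Theorem \ref{thm:law}}\label{pf:law}

Clearly (ii) implies (i).

Assume (i), and fix $\omega=1$ and $a,b>0$. By Lemmas~\ref{lem:cycle} and~\ref{lem:four}, every point $\pi(c)$ with $c>b$ lies on the line through the distinct points $\pi(0)$ and $\pi(b)$. Since $\pi(c)\to(0,0)$ as $c\to\infty$, this line contains the origin. By regularity,
\[
\frac{q(0)}{p(0)}=\lim_{c\to\infty}\frac{q(c)}{p(c)}=\frac ab.
\]
In other words,
\[
g\Bigl(\frac a{1+b}\Bigr)=\frac ab\,g\Bigl(\frac b{1+a}\Bigr).
\]
Letting $b\to0$ gives $g(a)=g_0a/(1+a)$, which is (iii).

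Assume (iii). We follow \cite{cole}. When the active set is $T$, user $n\in T$ has rate $g_0w_n/(\omega+w(T))$. So the delivered amount divided by $g_0w_n$ is the same for all active users, and it grows at rate $1/(\omega+w(T))$. User $n$ finishes when this quantity reaches $y_n=B_n/(g_0w_n)$. Therefore
\[
C_n(S)=\omega y_n+\sum_{m\in S}w_m\min\{y_m,y_n\}.
\]
Define
\begin{align*}
\Phi(S)={}&\sum_{n\in S}w_n\bigl((\omega+w_n)y_n-\tau_n\bigr)\\
&+\sum_{m,n\in S:\,m<n}w_mw_n\min\{y_m,y_n\}.
\end{align*}
Then $\Phi(S)-\Phi(S\setminus\{n\})=w_n(C_n(S)-\tau_n)$ for $n\in S$. Every $1$-improvement strictly decreases $\Phi$, which proves (ii). \qed

\subsection{Proof of Theorem \ref{thm:shannon}}\label{pf:shannon}

We first describe the only possible improvement cycle among three users.

\begin{lem}\label{lem:hex}
Let $N\le3$ and $\alpha\ge1$, and assume (\ref{eq:mono}). If there is an infinite sequence of $\alpha$-improvements, then $N=3$ and the users can be numbered so that, for $i=1,2,3$, both steps of $\{i\}\to\{i,i+1\}\to\{i+1\}$ are $\alpha$-improvements.
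\end{lem}

\begin{proof}
An infinite sequence contains a simple cycle of profiles. Every user that moves in the cycle both joins and leaves. If the cycle reaches $\varnothing$, some user $n$ leaves $\{n\}$, so $C_n(\{n\})>\tau_n$. By (\ref{eq:shift}) that user never joins, a contradiction. If the cycle reaches $\N$, the user $n$ who has just joined has $C_n(\N)<\tau_n$ and never leaves, again a contradiction.

The cycle therefore uses only nonempty proper subsets of $\N$. For $N\le2$, no two of these differ by one decision. For $N=3$ they form a hexagon. The reverse of an improvement is not an improvement, so the cycle is the whole hexagon.
\end{proof}

Now take the Shannon rate with common background. The rate that user $i$ loses to user $j$ is
\[
J_{ij}=r_i(0)-r_i(w_j)=\ln\frac{(\omega+w_i)(\omega+w_j)}{\omega(\omega+w_i+w_j)},
\]
which is symmetric in $i$ and $j$. Let $o_{ij}$ be the smaller completion time in the profile $\{i,j\}$. Then $B_i=r_i(0)C_i(\{i,j\})-J_{ij}o_{ij}$. With $\sigma_i=r_i(0)\tau_i-B_i$, this gives
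\[
r_i(0)\bigl(C_i(\{i,j\})-\tau_i\bigr)=J_{ij}o_{ij}-\sigma_i.
\]
If both steps of $\{i\}\to\{i,j\}\to\{j\}$ are improvements, then $\sigma_i<J_{ij}o_{ij}<\sigma_j$. The cycle of Lemma~\ref{lem:hex} would give $\sigma_1<\sigma_2<\sigma_3<\sigma_1$. This proves the first claim.

For the second claim, choose $a,b,c$ in the given interval with $a\ne b$ and $c>b$. For $g(x)=\ln(1+x)$ we have $p'(I)<0$ and
\[
\frac{q'(I)}{p'(I)}=\frac{a(\omega+a+I)}{b(\omega+b+I)},
\]
which is strictly monotone in $I$. By Cauchy's mean value theorem, the chords of $\pi$ over $[0,b]$ and $[b,c]$ have different slopes. Lemmas~\ref{lem:four} and~\ref{lem:cycle} now give the required game. \qed

\subsection{Proof of Theorem \ref{thm:np}}\label{pf:np}

An instance of \textsc{Subset Sum} consists of positive integers $z_j$, indexed by a set of items, with total $\bar z$, and an integer $1\le K\le\bar z$. Write $z(X)=\sum_{j\in X}z_j$. Deciding whether $z(X)=K$ for some set $X$ is NP-complete \cite{gj}.

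\emph{Base users.} Fix users $0,1,2,3$ given by Lemma~\ref{lem:four} for the Shannon rate with $\omega=1$, as in Section~\ref{pf:shannon}. By continuity we may take their powers and sizes rational. Choose rational $\tau_0,\tau_2,\tau_3$ so that the following strict inequalities hold:
\begin{gather}
C_0(\{0,1,2,3\})<\tau_0,\label{eq:b0}\\
C_i(\{0,i-1,i\})<\tau_i<C_i(\{0,i,i+1\}),\quad i=2,3,\label{eq:b23}\\
C_1(\{0,1,3\})<C_1(\{0,1,2\}),\label{eq:b1}\\
C_1(\{0,1,3\})<C_i(\{0,1,3\}),\quad i=0,3.\label{eq:bfirst}
\end{gather}
Let $\Lambda=2+w(\{0,1,2,3\})$. Fix a rational $h>0$ such that $h\Lambda$ is smaller than the slack in each of these inequalities and smaller than $C_i(\{i\})$ for every base user $i$. None of these numbers depends on the instance, and neither do the constants in the $\mathcal O$-terms below.

\emph{Item users.} Let $\varepsilon_0\in(0,1/2)$ be a rational constant, to be fixed below. Put $\varepsilon=\varepsilon_0/\bar z^2$ and $\eta=\varepsilon\bar z$, so that $\eta\le\varepsilon_0$ and $\eta^2=\varepsilon_0\varepsilon$. For each item $j$ add a user with power $w_j=\varepsilon z_j$ and size $hw_j$.

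Let $y$ denote the background plus the total active power, so $1\le y\le\Lambda$. An active item user has rate $-\ln(1-w_j/y)\ge w_j/\Lambda$. In every profile, the item users therefore finish by time $h\Lambda$, before any base user. By (\ref{eq:shift}), they delay each base user by at most $h\Lambda$.

\emph{Completion times.} Let $T$ be $\{0,3\}$ or $\{0,1,3\}$, put $\Omega_T=1+w(T)$, and consider the profile $T\cup X$ for a set $X$ of items. While $j\in X$ is active, $y\in[\Omega_T,\Omega_T+\eta]$, and its rate divided by $w_j$ is
\[
\frac1y+\frac{w_j}{2y^2}+\mathcal O(\eta^2)=\frac1{y-w_j/2}+\mathcal O(\eta^2).
\]
This is $1/\Omega_T+\mathcal O(\eta)$, so every item user finishes at time $h\Omega_T+\mathcal O(\eta)$. Hence $y=\Omega_T+\varepsilon z(X)$ throughout the upload of $j$, except in a final interval of length $\mathcal O(\eta)$, where it differs from this value by at most $\eta$. Integrating the rate gives
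\begin{equation}
C_j(T\cup X)=h\Bigl(\Omega_T+\varepsilon z(X)-\frac{w_j}2\Bigr)+\mathcal O(\eta^2).\label{eq:item}
\end{equation}

Next let $T=\{0,1,3\}$ and $I_0=w_0+w_3$. User $1$ finishes after all item users. By (\ref{eq:bfirst}) and the choice of $h$, it finishes before users $0$ and $3$. Its interference is thus $I_0+f(t)$, where $f(t)\le\eta$ is the active item power. The function $f$ vanishes after time $h\Lambda$, and
\[
\int f(t)\,dt=\sum_{j\in X}w_jC_j(T\cup X)=h\Omega_T\,\varepsilon z(X)+\mathcal O(\eta^2).
\]
Expanding $r_1$ about $I_0$ gives
\[
B_1=r_1(I_0)\,C_1(T\cup X)+r_1'(I_0)\int f(t)\,dt+\mathcal O(\eta^2).
\]
Define the constants $t^*=B_1/r_1(I_0)=C_1(\{0,1,3\})$ and $\mu=h\Omega_{\{0,1,3\}}|r_1'(I_0)|/r_1(I_0)>0$. Then
\begin{equation}
C_1(\{0,1,3\}\cup X)=t^*+\mu\varepsilon z(X)+\mathcal O(\eta^2).\label{eq:one}
\end{equation}
Since $\eta^2=\varepsilon_0\varepsilon$, we can fix $\varepsilon_0$ so that the errors in (\ref{eq:item}) and (\ref{eq:one}) are below $h\varepsilon/4$ and $\mu\varepsilon/4$, respectively. By (\ref{eq:b1}) we can also require $t^*+\mu\varepsilon_0<C_1(\{0,1,2\})$.

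\emph{Break-even times.} For each item $j$ set
\[
\tau_j=h\Bigl(\Omega_{\{0,3\}}+\varepsilon\bigl(K+\tfrac12\bigr)-\frac{w_j}2\Bigr)>0.
\]
For base user $1$, let $\tau_1$ be a rational number within $\mu\varepsilon/4$ of $t^*+\mu\varepsilon(K-\frac12)$. This requires the logarithm of one fixed rational number to $\mathcal O(\log(2\bar z))$ bits, so the reduction takes polynomial time. Note that $\tau_1\le t^*+\mu\varepsilon_0<C_1(\{0,1,2\})$.

\emph{Equilibria.} By (\ref{eq:b0}) and the choice of $h$, user $0$ always strictly prefers to offload. Given this, (\ref{eq:b23}) determines the strict preferences of users $2$ and $3$, whatever the item users do. User $2$ offloads exactly when user $3$ does not, and user $3$ offloads exactly when user $1$ does not. In an equilibrium, users $1$ and $2$ therefore make the same decision. They cannot both offload, because $\tau_1<C_1(\{0,1,2\})$. So every equilibrium has the form $\{0,3\}\cup X$.

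In such a profile, users $0$, $2$ and $3$ have no improvement. By (\ref{eq:one}), user $1$ has none exactly when $z(X)\ge K$. By (\ref{eq:item}), an item user $j\in X$ has none exactly when $z(X)\le K$, and an item user $j\notin X$ has none exactly when $z(X)+z_j\ge K+1$. Since $K\ge1$, these conditions hold together if and only if $z(X)=K$. \qed

\subsection{Proof of Theorem \ref{thm:two}}\label{pf:two}

Let $d^{(1)}>\dots>d^{(L)}$ be the announced values. Let $X_k$ be the set admitted for $d^{(k)}$, and put $S_k=X_1\cup\dots\cup X_k$, so that $S=S_L$. The rounding gives $\beta\tau_n\le d_n<2\beta\tau_n$.

If $n\notin S$ and $d_n=d^{(k)}$, then (\ref{eq:shift}) and Lemma~\ref{lem:group} give
\[
C_n(S\cup\{n\})\ge C_n(S_k\cup\{n\})>d_n\ge\beta\tau_n.
\]

Let $F_k$ be the largest completion time, in the final profile $S$, of a user in $X_k\cup\dots\cup X_L$. Put $F_k=0$ if this set is empty; in particular $F_{L+1}=0$. For $n\in X_k$, (\ref{eq:shift}) and Lemma~\ref{lem:group} give
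\[
C_n(S)\le C_n(S_k)+F_{k+1}\le d^{(k)}+F_{k+1}.
\]
Hence $F_k\le d^{(k)}+F_{k+1}$. The announced values are distinct powers of two, so
\[
F_k\le d^{(k)}+\dots+d^{(L)}<2d^{(k)}.
\]
For $n\in X_k$ we obtain $C_n(S)<2d_n<4\beta\tau_n$. When $\beta=1/2$, the two bounds imply (\ref{eq:ne}) with $\alpha=2$. \qed

\subsection{Proof of Theorem \ref{thm:three}}\label{pf:three}

For the lower bound, let $1\le\alpha<\sqrt\psi$. By (\ref{eq:limits}), the second example of Section~\ref{sec:num} satisfies (\ref{eq:cycle}) with $A=\varnothing$ when $M$ is large. Lemma~\ref{lem:cycle} then applies.

For the upper bound, suppose that a game with at most three users has no $\sqrt\psi$-approximate equilibrium. It then has an infinite sequence of $\sqrt\psi$-improvements, and hence the cycle of Lemma~\ref{lem:hex}. Rotate the numbering so that $w_1$ is the largest power. Put
\[
t_i=C_i(\{i-1,i\}),\qquad v_i=C_i(\{i,i+1\}).
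\]
User $i$ joins $\{i-1\}$ and leaves $\{i,i+1\}$, so
\[
\kappa_iv_i+\zeta_i>\sqrt\psi\,Z_i^l>\psi(\kappa_it_i+\zeta_i).
\]
As $\zeta_i\ge0$, this gives $v_i>\psi t_i$ for $i=1,2,3$. By (\ref{eq:shift}), $v_3\le C_3(\{3\})+t_1\le t_3+t_1$. Therefore
\begin{equation}
t_1>(\psi-1)t_3.\label{eq:t1}
\end{equation}

In the profile $\{1,2\}$, the completion times are $v_1$ and $t_2$. If $t_2\le v_1$, then
\[
t_2=\frac{B_2}{r_2(w_1)}\ge\frac{B_2}{r_2(w_3)}\ge v_2,
\]
which contradicts $v_2>\psi t_2$. So user $1$ finishes first.

Let $s=C_2(\{2\})$ and $\ell_j=1-r_2(w_j)/r_2(0)$, so that $0\le\ell_3\le\ell_1$. User $2$ overlaps with user $1$ for time $v_1$ in $\{1,2\}$, and with user $3$ for time at most $t_3$ in $\{2,3\}$. Hence
\[
t_2=s+\ell_1v_1,\qquad v_2\le s+\ell_3t_3\le s+\ell_1t_3.
\]
Now $v_2>\psi t_2$ implies $\ell_1t_3>\psi\ell_1v_1$, and thus $t_3>\psi v_1$. Together with (\ref{eq:t1}), this yields
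\[
t_3>\psi v_1>\psi^2t_1>\psi^2(\psi-1)\,t_3=t_3,
\]
a contradiction. \qed

\end{document}
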